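# The exact cost of learning a classification-risk-optimal design

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fixed fraction of a pool of $n$ observations can be labeled, the classification-risk-optimal design has excess zero–one risk $\Phi^*/(2n)+o(n^{-1})$, and a single pilot sample suffices to attain it. We determine how far this result can be improved in regular multinomial logistic models with a known, compactly supported feature distribution. On average over the parameter, no sequential procedure and no classifier can beat $\Phi^*/(2n)$ by more than $O(n^{-2})$. Unless some feature value is worth labeling under every parameter, the best $K$-round procedure exceeds this benchmark by $D_{n,K}/(2n^2)$, where
$$
D_{n,2}\sim\kappa_2\sqrt n,\qquad D_{n,3}\sim\kappa_3\log n,\qquad D_{n,4}\sim\kappa_4\log\log n .
$$
Each further round applies one more logarithm and keeps the constant $\kappa_4$. We identify all three constants and construct procedures that attain them. Matching the oracle to within a bounded number of labels takes $\log^*n-O(1)$ rounds.

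**Keywords:** active learning; classification risk; deficiency; label acquisition; lower bounds; multistage design.

## 1 Introduction

Class labels are often ordered in batches, because each consultation of an expert or a laboratory involves a delay. The observations most worth labeling depend on the unknown classifier, so early batches are chosen with little guidance. An investigator therefore needs to know how much of the budget is lost in finding out where to spend it, and how much an extra round would save.

One line of work describes the best allocation when the parameter is known. Selecting a fixed fraction of a population is a problem of bounded design measures, whose solutions are threshold rules (Wynn, 1982; Fedorov, 1989; Pronzato and Wang, 2020; Kolossov et al., 2023). Setoudehtazangi and McLachlan (2026a,b) derived the criterion appropriate to multiclass zero–one risk. They also showed that a two-stage procedure attains its optimal value $\Phi^*$ to first order, and they regard further rounds mainly as a computational aid. Their result gives no rate for the remainder and no lower bound for general procedures. Their later work leaves sequential selection from a finite pool without a guarantee (Setoudehtazangi and McLachlan, 2026c).

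A second line concerns the cost of adaptation. Chaudhuri et al. (2015) proved that two stages are first-order optimal for maximum likelihood under logarithmic loss. Pilots of size $\sqrt n$ are familiar from allocation between two populations (see Hardwick and Stout, 2002). For Neyman allocation with $K$ stages, Zhao (2023) obtained a relative loss of about $n^{-1+1/K}$. In optimal subsampling, pooling the two stages has recently been shown to reduce the relative loss from $n^{-1/2}$ to $n^{-2/3}$ (arXiv:2612.11341).

The threshold form of the classification-risk design leads to different answers. Write the smallest average excess risk attainable in $K$ rounds as
$$
\frac{1}{2n}\int\Phi^*_\theta\,\pi(\theta)\,d\theta+\frac{D_{n,K}}{2n^2}.
$$
Up to a conversion factor, $D_{n,K}$ is the number of labels lost relative to the oracle. We obtain the following values.

| Number of rounds | $D_{n,K}$ |
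|---|---|
| $K=2$ | $\{\kappa_2+o(1)\}\sqrt n$ |
| $K=3$ | $\{\kappa_3+o(1)\}\log n$ |
| fixed $K\ge4$ | $\{\kappa_4+o(1)\}\log\cdots\log n$, with $K-2$ logarithms |
| $K\ge\log^*n-O(1)$ | $O(1)$ |

In particular, no way of pooling two stages can improve the relative loss $n^{-1/2}$ in this problem, whereas a third round reduces it to order $(\log n)/n$. The reason is that the oracle labels *every* point in a region of positive probability. A rough estimate locates part of this region, and labels taken there cost nothing. Early rounds therefore need only a small probability of gross error.

The first-order design is not new, and neither are batch sizes that grow as a tower of exponentials, which Agarwal et al. (2017) used to select the best of many arms. Our contribution is the second-order optimum itself, with its exact constant for every fixed $K\ge2$. The lower bounds concern the actual zero–one risk. They allow data-dependent batch sizes and classifiers outside the model.

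Section 2 reduces classification risk to a measure of misallocation. Section 3 treats two rounds, and Section 4 treats three or more. Section 5 gives examples, and Sections 6 and 7 discuss and summarize the results. All proofs are in the Supplementary Material.

## 2 Multi-round acquisition and classification risk

Let $(Y_i,Z_i)$, $i\le n$, be independent copies of $(Y,Z)$. The law $P$ of $Y$ is known and has a $C^\infty$ density $f$ on $\mathbb R^p$ with compact support $\mathcal Y$. The label follows an identifiable model
$$
\tau_k(y;\theta)=\Pr{}_\theta(Z=k\mid Y=y)=\frac{\exp\{\theta^\top x_k(y)\}}{\sum_{l=1}^g\exp\{\theta^\top x_l(y)\}},
$$
where the $x_k$ are polynomial maps. This includes linear and quadratic logistic discrimination. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior.

We write $P\phi=\int\phi\,dP$, $\mathbb I$ for the identity matrix, and $\phi^+,\phi^-\ge0$ for positive and negative parts. The positive constants $c,C$ may change between lines. They depend on neither $n$ nor $K$.

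The information in a label is $J_\theta(y)=-\nabla_\theta^2\log\tau_k(y;\theta)$, which does not depend on $k$. For a finite measure $\nu$, put $I_\theta(\nu)=\int J_\theta\,d\nu$. For a design $a:\mathcal Y\to[0,1]$, put $I_\theta(a)=P(aJ_\theta)$.

A classifier $\chi$ has excess risk $\mathcal R_\theta(\chi)=P(\max_k\tau_k-\tau_\chi)$. Let $\chi_\theta$ be the Bayes rule, and let $H_\theta$ be the Hessian of $\vartheta\mapsto\mathcal R_\theta(\chi_\vartheta)$ at $\theta$. For a budget $\rho\in(0,1)$, define
$$
\Phi_\theta(a)=\operatorname{tr}\{H_\theta I_\theta(a)^{-1}\},\qquad \Phi^*_\theta=\min_{Pa=\rho}\Phi_\theta(a).
$$
By Theorem 3.1 of Setoudehtazangi and McLachlan (2026b), a minimizer $a_\theta$ exists. Moreover, a design of mass $\rho$ is optimal exactly when it equals one above, and zero below, some threshold of its classification value $\operatorname{tr}\{I_\theta(a)^{-1}H_\theta I_\theta(a)^{-1}J_\theta(y)\}$. With $\lambda_\theta$ denoting the threshold, write
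$$
I^*_\theta=I_\theta(a_\theta),\qquad G_\theta=(I_\theta^*)^{-1}H_\theta(I_\theta^*)^{-1},\qquad \gamma_\theta(y)=\operatorname{tr}\{G_\theta J_\theta(y)\}-\lambda_\theta .
$$

We assume throughout that the following hold for every $\theta\in\Theta$.

**(A1)** If exactly $r\ge2$ classes tie for the maximum at $y\in\mathcal Y$, the $r-1$ log-odds against one of them have linearly independent gradients in $y$.

**(A2)** The set $\{y\in\mathcal Y:\gamma_\theta(y)=0\}$ meets $\{f>0\}$, and $\nabla_y\gamma_\theta\ne0$ on it.

The first is the usual regularity of the Bayes boundary. The second is its counterpart for the acquisition boundary, and it gives $a_\theta=\mathbf 1(\gamma_\theta>0)$.

A *$K$-round procedure* sees all the features and requests labels in $K$ batches, which may be empty. The size and contents of each batch may depend on earlier labels and on independent randomization. The procedure then returns any classifier $\hat\chi$.

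For the final labeled set $L$ we require $|L|\ge\rho n/2$, and $E_\theta|L|\le\rho n$ for all $\theta$. Every procedure with a hard cap $|L|\le\rho n$ is covered, since it can request extra labels and ignore them. The procedures that we construct use exactly $\lfloor\rho n\rfloor$ labels.

A *weight* on $\Theta$ is a probability density $\pi=\xi^4$, where $\xi\in C^2(\Theta)$ is positive in the interior and zero on the boundary. Fix a weight. The *deficiency* of a procedure is
$$
D_n=\int\big\{2n^2E_\theta\mathcal R_\theta(\hat\chi)-n\Phi^*_\theta\big\}\pi(\theta)\,d\theta ,
$$
and $D_{n,K}$ is its infimum over $K$-round procedures. One label at the threshold is worth $\lambda_\theta$ on this scale, so $D_n$ is a weighted deficiency in the sense of Hodges and Lehmann (1970). A lower bound on $D_n$ also bounds the supremum over $\theta$ of the expression in braces. Below, $E$ includes averaging over $\theta\sim\pi$.

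Let $M_L(\theta)=\sum_{i\in L}J_\theta(Y_i)$. With probability $1-O(e^{-cn})$ the pool is *regular*, meaning that $M_L\succeq cn\mathbb I$ on $\Theta$ whenever $|L|\ge\rho n/2$ (Lemma S2). For a regular pool, put $U=M_L(\theta)-nI_\theta^*$ and
$$
W(\theta)=\sum_{i\in L}\gamma_\theta^-(Y_i)+\sum_{i\notin L}\gamma_\theta^+(Y_i),\qquad
\Lambda(\theta)=W(\theta)+\operatorname{tr}\{G_\theta UM_L(\theta)^{-1}U\}.
$$
Thus $\Lambda\ge W\ge0$, and $W$ charges for each disagreement with the oracle. For other pools set $\Lambda=0$.

**Proposition 2.1.** *Every procedure, with any number of rounds, satisfies*
$$
D_n\ge E\Lambda(\theta)-C\ge-C .
$$
*If $|L|=\lfloor\rho n\rfloor$ and $\hat\chi=\chi_{\hat\theta}$, where $\hat\theta$ maximizes the likelihood of all acquired labels over $\Theta$, then $D_n\le E\Lambda(\theta)+C$.*

Supplementary Section S2 contains the proof. The oracle benchmark is therefore valid up to $O(n^{-2})$ against all procedures, and it remains to minimize $E\Lambda$.

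## 3 Two-round acquisition

Call a compact set $T\subseteq\Theta$ *concordant* if some $y\in\mathcal Y$ has $\gamma_\theta(y)>0$ for every $\theta\in T$. The empty set counts as concordant. If $\Theta$ itself is concordant, the pilot can be placed where the oracle is certain to sample. Our main interest is the opposite case.

**(A3)** For every $y\in\mathcal Y$ there is a $\theta\in\Theta$ with $\gamma_\theta(y)<0$.

A pilot label at $y$ then has mean cost
$$
\omega(y)=\int\gamma_\theta^-(y)\pi(\theta)\,d\theta\ \ge\ \omega_0>0,
$$
where the lower bound follows from continuity and compactness. Write $\omega(\nu)=\int\omega\,d\nu$.

The cost of an inaccurate pilot estimate is governed by $Q_\theta=\nabla^2_\vartheta\Phi_\theta(a_\vartheta)|_{\vartheta=\theta}$. Whereas $H_\theta$ is an integral over the Bayes boundary, $Q_\theta$ is built from integrals over the acquisition boundary. Let $d\mu_\theta=f\,dS/|\nabla_y\gamma_\theta|$ on $\{\gamma_\theta=0\}$. For a direction $v$, put $\dot\gamma=v^\top\nabla_\theta\gamma_\theta$ and $\dot I=\int\dot\gamma J_\theta\,d\mu_\theta$. Then
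$$
v^\top Q_\theta v=\int\dot\gamma^2\,d\mu_\theta+2\operatorname{tr}\{G_\theta\dot I(I^*_\theta)^{-1}\dot I\}. \tag{3.1}
$$
Define
$$
\kappa_2=\inf_\nu\Big[\omega(\nu)+\frac12\int\operatorname{tr}\{Q_\theta I_\theta(\nu)^{-1}\}\pi(\theta)\,d\theta\Big], \tag{3.2}
$$
where $\nu$ ranges over finite measures on $\mathcal Y$ with nonsingular information.

**Theorem 3.1.** *Under (A3), $0<\kappa_2<\infty$ and $D_{n,2}=\{\kappa_2+o(1)\}\sqrt n$. If instead $\Theta$ is concordant, then $D_{n,2}=O(1)$.*

Formula (3.1) is derived in Supplementary Section S1, and the theorem is proved in Section S4. An asymptotically optimal pilot follows $\sqrt n\,\nu$ for a near-minimizer $\nu$ of (3.2). The pilot thus solves its own cost-sensitive design problem, with target $Q_\theta$ in place of $H_\theta$.

## 4 Acquisition in three or more rounds

Put $\log^{(0)}n=n$ and $\log^{(j+1)}n=\max\{1,\log(\log^{(j)}n)\}$. Let $\log^*n$ be the least $j$ with $\log^{(j)}n=1$.

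**Theorem 4.1.** *Under (A3), for all sufficiently large $n$ and simultaneously for all $K\ge3$,*
$$
c\log^{(K-2)}n-C\ \le\ D_{n,K}\ \le\ C\log^{(K-2)}n .
$$

**Corollary 4.2.** *Under (A3), a sequence $K_n\ge2$ has bounded $D_{n,K_n}$ if and only if $\log^*n-K_n$ is bounded above.*

Both are proved in Supplementary Section S5. In the procedure giving the upper bound, each intermediate batch is taken from well inside the estimated acquisition region and is exponentially larger than the one before. The last round spends the remaining budget on the largest estimated classification values. This procedure does not use $\pi$.

The exact constants depend on large deviations of the pilot. Let $\nu$ be a finitely supported measure on $\mathcal Y$, and let $q$ assign a class distribution to each of its atoms. Define
$$
\mathrm{KL}_{\nu,q}(\theta)=\int\sum_kq_k(y)\log\frac{q_k(y)}{\tau_k(y;\theta)}\,d\nu(y),
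$$
$$
\alpha_q=\min_\Theta\mathrm{KL}_{\nu,q},\qquad
\beta_q=\inf\big\{r:\{\theta\in\Theta:\mathrm{KL}_{\nu,q}(\theta)\le r\}\text{ is not concordant}\big\}.
$$
Set $\mathcal E_3(\nu)=\inf_q(\alpha_q+\beta_q)$, and $\mathcal E_K(\nu)=\inf_q\beta_q$ for $K\ge4$. Finally, let
$$
\kappa_K=\inf_{\nu:\ \mathcal E_K(\nu)>0}\frac{\omega(\nu)}{\mathcal E_K(\nu)},\qquad K\ge3 .
$$

We need one more nondegeneracy condition.

**(A4)** (i) The design $a_\theta$ is not constant on any open ball in $\Theta$. (ii) If $T\subseteq\Theta$ is compact and convex, and some $y\in\mathcal Y$ has $\gamma_\theta(y)\ge0$ throughout a neighborhood of $T$ in $\Theta$, then $T$ is concordant.

Taking $T=\Theta$ in (ii) shows that the two cases of Theorem 3.1 are then exhaustive.

**Theorem 4.3.** *Under (A3) and (A4), for every fixed $K\ge3$,*
$$
D_{n,K}=\{\kappa_K+o(1)\}\log^{(K-2)}n ,
$$
*and $0<\kappa_4/2\le\kappa_3\le\kappa_4=\kappa_5=\cdots<\infty$.*

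See Supplementary Section S6 for the proof.

The constants can be read as follows. A pilot shows class frequencies $q$ with probability about $e^{-\alpha_q}$. With probability about $e^{-\beta_q}$ it shows them and the safest available choice is still rejected by the oracle. With three rounds, a middle batch of size $m$ therefore costs about $me^{-\beta_q}+ne^{-\alpha_q}/m$. This can be made small when $\alpha_q+\beta_q$ exceeds $\log n$. With more rounds, an undersized second batch is so expensive that the rarity of $q$ no longer helps.

## 5 Logistic examples

Let $\sigma(t)=1/(1+e^{-t})$. In the first example below, the oracle coincides with margin sampling. The second is an analogue, without intercept and with bounded features, of the example that Setoudehtazangi and McLachlan (2026b) use to separate classification value from uncertainty.

**Proposition 5.1.**

*(i) Let $p=1$ and $\tau_1=\sigma(\theta_0+\theta_1y)$, with $\theta_1>0$ on $\Theta$. Let $y_\theta=-\theta_0/\theta_1$ have range $[y_-,y_+]$. Suppose that $f=\rho/(2\delta)$ on $[y_--\delta,y_++\delta]$ and that $y_+-y_->2\delta$. Then $a_\theta=\mathbf 1(|y-y_\theta|<\delta)$, and (A1)–(A4) hold.*

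*(ii) Let $p\ge2$ and $\tau_1=\sigma(\theta^\top y)$. Suppose that $f$ is radial and positive exactly on an open ball. Let $\Pi_\theta$ be the projection onto $\theta^\perp$. The oracle thresholds $\sigma'(\theta^\top y)|\Pi_\theta y|^2$. For every $\rho$, conditions (A1)–(A3) hold on $\Theta=\{|\theta|\le1,\ \theta_1\ge\delta\}$ when $\delta>0$ is small enough.*

The verification is in Supplementary Section S7.

## 6 Discussion

The task of the pilot depends on the number of rounds. With two rounds it must estimate the acquisition boundary, and Fisher information measures its quality. With more rounds it must only find one region that is safe to label, and an error exponent measures its quality.

The results have two main limitations. First, the feature distribution is known and has bounded support. They therefore do not cover Gaussian discriminant analysis, where unlabeled features are informative and a single label can have an arbitrarily large likelihood ratio. Second, the upper bounds concern risk averaged against a smooth weight. We do not claim a pointwise second-order expansion.

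## 7 Conclusion

In regular multinomial logistic models, the classification-risk oracle cannot be beaten on average by more than a bounded number of labels. Two-stage acquisition falls short of it by order $\sqrt n$ labels unless some feature value is known in advance to be worth labeling. A third round reduces the shortfall to order $\log n$, and each later round applies another logarithm. The optimal pilot and the exact constant are given by (3.2) for two rounds and by the ratio $\omega/\mathcal E_K$ thereafter.

---

# Supplementary Material

## S1 Regularity of the oracle and of the pool

We use the following fact twice. If a smooth function $\Psi(\theta,\vartheta)\ge0$ vanishes on the diagonal, then both partial gradients vanish there. Differentiating these two identities shows that the two partial Hessians agree there.

**Lemma S1.**

*(i) The function $\mathcal R(\theta,\vartheta)=\mathcal R_\theta(\chi_\vartheta)$ is smooth near $\Theta\times\Theta$. Uniformly on $\Theta$, the two largest class probabilities are within $s$ of each other with $P$-probability at most $Cs$.*

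*(ii) The oracle is unique, and $\Phi^*_\theta$, $\lambda_\theta$, $\gamma_\theta$ and $I_\theta(a_\vartheta)$ are smooth in the parameters. For some $s_0>0$, the density of $\gamma_\theta(Y)$ lies between $c$ and $C$ on $[-2s_0,2s_0]$ for all $\theta\in\Theta$.*

*Proof.* (i) Near a given $(y,\vartheta)$, only the classes that are maximal there can be maximal. By (A1), their log-odds form part of a system of $y$-coordinates that depends smoothly on $\vartheta$. In these coordinates the decision regions are fixed polyhedral cones. A partition of unity and compactness give both claims.

(ii) When $Pa=\rho$, convexity gives $\Phi_\theta(a)\ge\Phi^*_\theta+P\{\gamma_\theta(a_\theta-a)\}$. Hence (A2) makes $a_\theta$ and $\lambda_\theta$ unique.

The pair $(M,\lambda)=(I_\theta^*,\lambda_\theta)$ solves
$$
M=P\{J_\theta\mathbf 1(\gamma>0)\},\qquad P(\gamma>0)=\rho,\qquad\text{where }\gamma=\operatorname{tr}(GJ_\theta)-\lambda,\quad G=M^{-1}H_\theta M^{-1}.
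$$
These equations are smooth near the solution, by (A2) and the coordinate argument in (i). An element $(\dot M,\dot\lambda)$ of the kernel of their linearization satisfies $\dot M=\int\dot\gamma J_\theta\,d\mu_\theta$ and $\int\dot\gamma\,d\mu_\theta=0$, with $\dot\gamma=\operatorname{tr}(\dot GJ_\theta)-\dot\lambda$. Consequently
$$
0\le\int\dot\gamma^2d\mu_\theta=\operatorname{tr}(\dot G\dot M)=-2\operatorname{tr}(G\dot MM^{-1}\dot M)\le0 .
$$
It follows that $\dot M=0$ and $\dot G=0$. Since $\mu_\theta\ne0$, also $\dot\lambda=0$.

The implicit function theorem now gives smooth local solutions, and these are oracles by the threshold characterization. The same coordinates show that $I_\theta(a_\vartheta)$ is smooth. By the coarea formula, the density of $\gamma_\theta(Y)$ is jointly continuous near zero and positive at zero. ∎

*Derivation of (3.1).* For positive definite $M$ and $N$ with $U=M-N$,
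$$
M^{-1}=N^{-1}-N^{-1}UN^{-1}+N^{-1}UM^{-1}UN^{-1}. \tag{S1}
$$
With $U=I_\theta(a_\vartheta)-I^*_\theta$, this gives
$$
\Phi_\theta(a_\vartheta)-\Phi_\theta^*=P\{\gamma_\theta(a_\theta-a_\vartheta)\}+\operatorname{tr}\{G_\theta UI_\theta(a_\vartheta)^{-1}U\}.
$$
Along $\vartheta=\theta+sv$, the first term has derivative
$$
\int(\gamma_\vartheta-\gamma_\theta)\,v^\top\nabla_\vartheta\gamma_\vartheta\,d\mu_\vartheta=s\int\dot\gamma^2d\mu_\theta+o(s).
$$
Also $U=s\dot I+o(s)$. This proves (3.1).

Suppose that $Q_\theta=0$ on a convex open set. By (3.1), $P(\phi a_\theta)$ has zero derivative there for every smooth $\phi$, so $a_\theta$ is constant on that set. Under (A3), $a_\theta$ is not constant on the interior of $\Theta$, because a point with $f>0$ that is selected at one parameter is rejected at another. Therefore
$$
\int\operatorname{tr}(Q_\theta)\,\pi(\theta)\,d\theta>0. \tag{S2}
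$$
Under (A4)(i), the same holds for a weight on any ball in $\Theta$.

Next let $P_n$ be the empirical law of the pool, and put
$$
e_n=n^{-1/2}+\sup\big|(P_n-P)\{\phi_\theta\mathbf 1(\gamma_\theta>s)\}\big|.
$$
The supremum is over $\theta\in\Theta$, $|s|\le s_0$ and the following choices of $\phi_\theta$: the constant $1$, the entries of $\nabla_\theta\gamma_\theta$, and the entries of $J_\theta$ and of its first two $\theta$-derivatives.

**Lemma S2.**

*(i) Fix a probability law $P'\ll P$ and $b\in(0,1]$. With probability at least $1-Ce^{-cm}$, every subset of at least $bm$ among $m$ independent draws from $P'$ has information $\succeq cm\mathbb I$ on $\Theta$.*

*(ii) $Ee_n^2\le C/n$.*

*Proof.* (i) For a unit vector $v$, the set $\{v^\top J_\theta v=0\}$ lies in the zero set of a nonzero polynomial, by identifiability. Choose $\delta>0$ with $P'(v^\top J_\theta v\le2\delta)<b/4$. By Hoeffding's inequality, this set contains at most $bm/2$ draws, except with exponentially small probability. Outside it, $v'^\top J_{\theta'}v'>\delta$ for all $(v',\theta')$ near $(v,\theta)$. Finitely many such neighborhoods cover all pairs.

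(ii) Changing $(\theta,s)$ by at most $\delta$ changes a function of the class by at most $C\delta+C\mathbf 1(|\gamma_\theta-s|\le C\delta)$. This has $L^2(P)$ norm $O(\sqrt\delta)$. The class is thus uniformly bounded with polynomial bracketing numbers. For such a class, the squared supremum of $P_n-P$ has mean $O(1/n)$ (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5). ∎

Put $X_n(\theta)=n(P_n-P)\gamma_\theta^+$. The definition of $e_n$ gives, for $s\ge0$,
$$
P_n(|\gamma_\theta|\le s)\le C(s+e_n),\qquad |X_n(\theta)-X_n(\vartheta)|\le Cne_n|\theta-\vartheta|. \tag{S3}
$$
For the second bound, integrate $\mathbf 1(\gamma>0)\nabla_\theta\gamma$ along the segment from $\vartheta$ to $\theta$.

## S2 Reduction of classification risk to misallocation

The next lemma integrates by parts against the posterior, a device that Woodroofe (1989) used for sequential designs. We write $\bar E$ for posterior expectation and $\|\cdot\|_j$ for $L^j$ norms under the joint law.

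**Lemma S3.** *Let the prior be a weight on a compact convex set. On that set, suppose that the log-likelihood $\ell$ has $M=-\nabla^2\ell\succeq cm\mathbb I$, and that $M$ and its first two derivatives are bounded by $Cm$. Suppose also that $\|\nabla\ell(\theta)\|_8\le C\sqrt m$. Let $\hat\theta$ maximize $\ell$ on the set, and put $\bar\theta=\bar E\theta$ and $h=\theta-\bar\theta$. Then*
$$
\|h\|_8\le Cm^{-1/2},\qquad\|\hat\theta-\bar\theta\|_4\le Cm^{-1},\qquad
\|\bar Eh^{\otimes3}\|_1+\|\bar Ehh^\top-M(\bar\theta)^{-1}\|_1\le Cm^{-2}.
$$

*Proof.* Strong concavity and the first-order condition at $\hat\theta$ give, for every $\vartheta$ in the set,
$$
|\hat\theta-\vartheta|\le|\nabla\ell(\vartheta)|/(cm). \tag{S4}
$$
Hence $\|h\|_8\le2\|\theta-\hat\theta\|_8\le Cm^{-1/2}$.

Let $u=\nabla\log\pi=4\nabla\xi/\xi$. Both $\|u\|_4$ and $\|\nabla u\|_1$ are finite. Write
$$
\nabla\ell(\theta)+u=\nabla\ell(\bar\theta)-M(\bar\theta)h+r,\qquad r=u+\tfrac12\nabla^3\ell(\bar\theta)[h,h]+O(m|h|^3),
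$$
so that $\|r\|_4\le C$.

If $\pi\phi$ is $C^1$ and vanishes on the boundary, then $\bar E\{\phi(\nabla\ell+u)\}=-\bar E\nabla\phi$. The choice $\phi=1$ gives $\nabla\ell(\bar\theta)=-\bar Er$. Together with (S4), this proves the second bound. For general $\phi$ we obtain
$$
M(\bar\theta)\bar E(h\phi)=\bar E\nabla\phi+\bar E\{(r-\bar Er)\phi\}.
$$
Taking $\phi=h_jh_k$, for which $\bar E\nabla\phi=0$, gives $\|\bar Eh^{\otimes3}\|_1\le Cm^{-2}$. Taking $\phi=u_j$ gives $\|\bar Ehu^\top\|_1\le C/m$. These bounds and the expansion of $r$ imply $\|\bar Erh^\top\|_1\le C/m$. Finally, $\phi=h_j$ gives $M(\bar\theta)\bar Ehh^\top=\mathbb I+\bar Erh^\top$. ∎

### Proof of Proposition 2.1

Irregular pools contribute $O(n^2e^{-cn})$. Condition on a regular pool and on the randomization, both of which are independent of $\theta$. The likelihood is $\prod_{i\in L}\tau_{Z_i}(Y_i;\theta)$. Its score at the true parameter is a martingale with at most $n$ bounded increments. Lemma S3 therefore applies with $m=n$ and $M=M_L$. Put $V=\bar E|h|^2$.

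We first compare an arbitrary classifier with $\chi_{\bar\theta}$, using the margin argument of Audibert and Tsybakov (2007). By Taylor's theorem, $\bar\tau_k=\bar E\tau_k(\cdot;\theta)$ is uniformly within $CV$ of $\tau_k(\cdot;\bar\theta)$. Thus
$$
\bar E\mathcal R(\theta,\bar\theta)-\bar E\mathcal R_\theta(\hat\chi)\le P\big(\max_k\bar\tau_k-\bar\tau_{\chi_{\bar\theta}}\big)\le CV^2 .
$$
Indeed, the integrand is at most $CV$, and by Lemma S1(i) it vanishes outside a set of probability $CV$. The right-hand side has mean $O(n^{-2})$.

For maximum likelihood, $\nabla_\vartheta\mathcal R(\theta,\bar\theta)=-H_{\bar\theta}h+O(|h|^2)$ and $\bar Eh=0$. Hence
$$
|\bar E\mathcal R(\theta,\hat\theta)-\bar E\mathcal R(\theta,\bar\theta)|\le C\big(V|\hat\theta-\bar\theta|+|\hat\theta-\bar\theta|^2\big),
$$
which also has mean $O(n^{-2})$.

Expanding $\mathcal R(\cdot,\bar\theta)$ to third order and using Lemma S3 gives
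$$
2E\mathcal R(\theta,\bar\theta)=E\operatorname{tr}\{H_{\bar\theta}M_L(\bar\theta)^{-1}\}+O(n^{-2})=E\operatorname{tr}\{H_\theta M_L(\theta)^{-1}\}+O(n^{-2}).
$$
The last step holds because $\vartheta\mapsto\operatorname{tr}\{H_\vartheta M_L(\vartheta)^{-1}\}$ is determined by the data and has second derivatives $O(1/n)$, while $\bar Eh=0$.

Finally, $\Phi_\theta^*=\operatorname{tr}(G_\theta I_\theta^*)=\lambda_\theta\rho+P\gamma_\theta^+$, and $\sum_{i\in L}\gamma_\theta(Y_i)=nP_n\gamma_\theta^+-W(\theta)$. Identity (S1) with $N=nI^*_\theta$ now yields
$$
n^2\operatorname{tr}\{H_\theta M_L(\theta)^{-1}\}-n\Phi_\theta^*=\Lambda(\theta)-X_n(\theta)+\lambda_\theta(\rho n-|L|). \tag{S5}
$$
Unconditionally, $X_n(\theta)$ has mean zero. The last term has nonnegative mean, and it is bounded when $|L|=\lfloor\rho n\rfloor$. Both claims follow. ∎

## S3 The final round

Fix a regular pool and a set $L$ with $|L|\ge\rho n/2$. Put
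$$
\zeta(\vartheta)=e_n+n^{-1}\#\{i:\mathbf 1(i\in L)\ne a_\vartheta(Y_i)\}.
$$

**Lemma S4.** *Let $\vartheta,\vartheta+h\in\Theta$ and $\zeta=\zeta(\vartheta)$. Then*
$$
\Lambda(\vartheta)\le W(\vartheta)+Cn\zeta^2,\qquad n\zeta^2\le C\{W(\vartheta)+ne_n^2\},
$$
$$
\Lambda(\vartheta+h)=\Lambda(\vartheta)+v^\top h+\tfrac n2h^\top Q_\vartheta h+O\{n(\zeta|h|^2+|h|^3+e_n|h|)\},
$$
*where $v$ does not depend on $h$ and $|v|\le Cn\zeta$.*

*Proof.* The first bound follows from $\|U\|\le Cn\zeta$. By (S3), the number of disagreements with $a_\vartheta$ is at most $W(\vartheta)/s+Cn(s+e_n)$ for each $s>0$. Optimizing over $s$ gives the second bound.

By (S5), $\Lambda=nF+X_n$, where
$$
F(\theta)=\operatorname{tr}[H_\theta\{M_L(\theta)/n\}^{-1}]-\Phi^*_\theta+\lambda_\theta(|L|/n-\rho).
$$
The third derivatives of $F$ are bounded. At $\theta=\vartheta$, the matrix $M_L(\theta)/n$ and its first two derivatives are within $C\zeta$ of those of $I_\theta(a_\vartheta)$. Also $\big||L|/n-\rho\big|\le\zeta$.

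The gradient and Hessian of $F$ at $\vartheta$ are therefore within $C\zeta$ of those of $\theta\mapsto\Phi_\theta(a_\vartheta)-\Phi^*_\theta$. By the fact at the start of Section S1, the latter are $0$ and $Q_\vartheta$. Taylor's theorem and (S3) complete the proof. ∎

For lower bounds we condition on the pool and the randomization. A $K$-round procedure then becomes a *$K$-round plan*: a deterministic rule that inspects $K-1$ successive batches and then names a set $L$ containing them.

**Lemma S5.** *Fix $\varepsilon>0$, and let $\theta$ be drawn from a weight on a compact convex subset of $\Theta$. Suppose that a plan inspects a set $B$ of at most $m$ labels, where $m\ge1$. Then*
$$
E\Lambda\ge\Big\{E\sum_{i\in B}\gamma^-_\theta(Y_i)-C\sqrt m\Big\}^++\frac n2E\operatorname{tr}\big[Q_\theta\{M_B(\theta)+\varepsilon m\mathbb I\}^{-1}\big]-Cn\big(m^{-3/2}+e_nm^{-1/2}\big),
$$
*where $C$ depends on $\varepsilon$ and on the weight.*

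*Proof.* Add to the inspected labels an auxiliary observation from $N\{\theta,(\varepsilon m)^{-1}\mathbb I\}$. Lemma S3 applies to these data with $M=M_B+\varepsilon m\mathbb I$, and the data determine $L$.

Apply Lemma S4 at $\vartheta=\bar\theta$. The linear term has posterior mean zero. With $V=\bar E|h|^2$, the second bound of that lemma gives
$$
Cn\zeta V\le m^{-1/2}W(\bar\theta)+C'n(m^{1/2}V^2+e_nV).
$$
Consequently
$$
E\Lambda\ge(1-m^{-1/2})EW(\bar\theta)+\tfrac n2E\operatorname{tr}(Q_{\bar\theta}\bar Ehh^\top)-Cn(m^{-3/2}+e_nm^{-1/2}).
$$
By Lemma S3, the expected trace equals $E\operatorname{tr}\{Q_\theta M(\theta)^{-1}\}+O(m^{-3/2})$. Finally, $W(\bar\theta)$ is nonnegative and is at least $\sum_{i\in B}\gamma_\theta^-(Y_i)-Cm|h|$, and this sum is at most $Cm$. ∎

Call a regular pool *typical* if $e_n\le n^{-1/2}\log n$. The pool is typical with probability tending to one. Fix $\delta>0$ and a weight satisfying (S2). Since $M_B\preceq Cm\mathbb I$, Lemma S5 shows that, for typical pools and large $n$,
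$$
E\Lambda\ge cn/m\qquad\text{whenever } |B|\le m\text{ and }n^\delta\le m\le n^{1-\delta}. \tag{S6}
$$

For upper bounds, the last round will *complete $B$ at $\vartheta$*. This means adding the unlabeled points with the largest values of $\gamma_\vartheta$ until $|L|=\lfloor\rho n\rfloor$. Given $\eta\in(0,s_0]$, call a point *unsafe* if $\gamma_\theta(Y_i)<\eta$.

**Lemma S6.** *Let $|B|<\lfloor\rho n\rfloor$, and let $B$ contain $b$ unsafe points. Complete $B$ at any $\vartheta\in\Theta$. With $h=\theta-\vartheta$ and $\bar\zeta=e_n+b/n$,*
$$
\Lambda(\theta)\le\sum_{i\in B}\gamma_\theta^-(Y_i)+\tfrac n2h^\top Q_\theta h+Cn(|h|^3+\bar\zeta|h|+\bar\zeta^2),
$$
*where $C$ depends on $\eta$.*

*Proof.* Since $\Lambda\le Cn$, we may assume that $h$ is small enough for $\sup_{\mathcal Y}|\gamma_\theta-\gamma_\vartheta|\le\eta/2$.

Let $s$ be the smallest value of $\gamma_\vartheta$ among the added points. Then
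$$
P_n(\gamma_\vartheta>s)\le\rho,\qquad P_n\{\gamma_\vartheta\ge\min(s,\eta/2)\}\ge\rho-(b+1)/n .
$$
The lower density bound in Lemma S1 gives $\min(|s|,\eta/2)\le C\bar\zeta$. As $s$ is bounded, $|s|\le C\bar\zeta$.

A point at which $L$ disagrees with $a_\vartheta$ is either one of the $b$ unsafe points or has $|\gamma_\vartheta|\le|s|$. Hence (S3) gives $\zeta(\vartheta)\le C\bar\zeta$ and
$$
W(\vartheta)\le\sum_{i\in B}\gamma^-_\theta(Y_i)+Cb|h|+Cn\bar\zeta^2 .
$$
Apply Lemma S4. ∎

### Drawing the earlier batches

Each procedure below uses a fixed finite family of balls $A$ with $P(A)\ge p_0>0$. To *draw from $A$*, continue a single scan of the pool in index order and label the points that fall in $A$. If the pool is extended to an infinite sequence, the draws are independent with law $P(\cdot\mid A)$, given the past.

Put $\varepsilon_0=\min(p_0,\rho)/5$. We draw at most $2\varepsilon_0n$ points in total. Each scanned point is accepted with conditional probability at least $p_0$. By Azuma's inequality, the scan passes index $n$ with probability $O(e^{-cn})$. In that event we spend the remaining budget arbitrarily, which adds $o(1)$ to $E\Lambda$.

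Let $\tilde\theta$ maximize over $\Theta$ the likelihood of one batch of $m$ draws. Lemma S2(i), (S4) and Hoeffding's inequality give, conditionally on the past,
$$
\Pr{}_\theta(|\tilde\theta-\theta|>r)\le Ce^{-cmr^2},\qquad r>0. \tag{S7}
$$
The same holds for a batch divided among several balls in fixed proportions.

All our procedures return the maximum likelihood plug-in classifier. By Proposition 2.1, it suffices from now on to bound $E\Lambda$.

## S4 Proof of Theorem 3.1

The measure $\nu=P$ shows that $\kappa_2<\infty$. By (S2), a measure of mass $t$ has criterion at least $\omega_0t+c/t$. Hence $\kappa_2>0$.

*Lower bound.* Fix a typical pool and a two-round plan. Let $\nu_1$ be the counting measure of its first batch, and put $m=\kappa_2\sqrt n/\omega_0$. If the batch has more than $m$ points, then $E\Lambda\ge\omega(\nu_1)\ge\kappa_2\sqrt n$.

Otherwise, apply Lemma S5. Choose $C_1$ with $C_1I_\theta(P)\succeq\mathbb I$ on $\Theta$, and set $\nu=(\nu_1+C_1\varepsilon mP)/\sqrt n$. Then $M_B+\varepsilon m\mathbb I\preceq\sqrt nI_\theta(\nu)$, and (3.2) gives
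$$
E\Lambda\ge\kappa_2\sqrt n-C_1\varepsilon m\,\omega(P)-o(\sqrt n),
$$
uniformly in the pool and the plan. Average over these, and let $\varepsilon\downarrow0$.

*Upper bound.* The criterion in (3.2) is weakly continuous in $\nu$. It therefore suffices to attain it for $\nu=\sum_j\nu_jP(\cdot\mid A_j)$, with finitely many balls $A_j$.

Draw $\lceil\nu_j\sqrt n\rceil$ points from each $A_j$, and complete at $\tilde\theta$. For interior $\theta$, the usual score expansion gives $n^{1/4}(\tilde\theta-\theta)\Rightarrow N\{0,I_\theta(\nu)^{-1}\}$. By (S7), its moments are bounded uniformly in $\theta$ and $n$.

By dominated convergence, the first two terms in Lemma S6 have total mean $\sqrt n$ times the criterion at $\nu$, up to $o(\sqrt n)$. Since $b=O(\sqrt n)$, the remainder has mean $O(n^{1/4})$.

*Concordant case.* There are $\eta>0$ and a ball of positive probability on which $\gamma_\theta\ge\eta$ for all $\theta\in\Theta$. Draw $\lfloor\varepsilon_0n\rfloor$ points from it, and complete at $\tilde\theta$. Then $b=0$, so Lemma S6 and (S7) give $E\Lambda=O(1)$. ∎

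## S5 Proof of Theorem 4.1 and Corollary 4.2

Choose $b_0\ge1$ such that $\tau_k(y;\theta)\ge e^{-b_0}$ on $\mathcal Y\times\Theta$ for all $k$.

**Lemma S7.** *There is a constant $C_*$ such that the following holds for large $n$ and typical pools. If a $K$-round plan, $K\ge3$, has a first batch of size $s_1$ and $w=E\Lambda\le n^{1/4}$, then*
$$
\log^{(K-2)}n\le C_*\{s_1+\log(2+w)\}.
$$

*Proof.* Let $s_k$ be the largest number of labels inspected in the first $k$ rounds, over all label outcomes. Every such history has probability at least $e^{-b_0s_k}$ under every $\theta$. The batch $B$ that follows it therefore satisfies $w\ge\omega_0|B|e^{-b_0s_k}$. Thus
$$
s_{k+1}\le s_k+we^{b_0s_k}/\omega_0 .
$$
On the other hand, (S6) with $m=\sqrt n$ forces $s_{K-1}>\sqrt n$.

Put $t_1=\tfrac12C_*\{s_1+\log(2+w)\}$ and $t_{k+1}=e^{t_k}$. For $C_*$ large enough, we have $2b_0s_1\le t_1$, $w\le e^{t_1/4}$, and $t+2b_0e^{3t/4}/\omega_0\le e^t$ for all $t\ge t_1$. Induction gives $2b_0s_k\le t_k$.

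Hence $t_{K-1}\ge\sqrt n$, that is, $2t_{K-2}\ge\log n$. Since $\log(2t_{k+1})\le2t_k$, taking logarithms repeatedly gives $2t_1\ge\log^{(K-2)}n$. ∎

*Lower bound.* Every plan has $s_1\le w/\omega_0$. Lemma S7 therefore gives $w\ge c\log^{(K-2)}n-C$ when $w\le n^{1/4}$, and this bound is trivial otherwise. Average over the pool and the randomization.

*Upper bound.* We may assume $K\le\log^*n+2$. By compactness, there are $r,\eta>0$ and balls $A(\vartheta)$ of positive probability, taken from a finite family, such that
$$
\gamma_\theta\ge\eta\ \text{ on }A(\vartheta)\qquad\text{whenever }|\theta-\vartheta|\le r. \tag{S8}
$$
Set
$$
m_k=\lceil C_2\log^{(K-1-k)}n\rceil\quad(1\le k\le K-2),\qquad m_{K-1}=\lfloor\varepsilon_0n\rfloor .
$$
Round 1 draws $m_1$ points from any ball of the family. For $2\le k\le K-1$, round $k$ draws $m_k$ points from $A(\tilde\theta_{k-1})$, where $\tilde\theta_{k-1}$ is computed from batch $k-1$. Round $K$ completes at $\tilde\theta_{K-1}$.

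Let $B_1$ be the first batch, and let $b'$ count the unsafe points in rounds $2,\dots,K-1$. Lemma S6 gives
$$
\Lambda\le\sum_{i\in B_1}\gamma^-_\theta(Y_i)+C\big(b'+n|\tilde\theta_{K-1}-\theta|^2+ne_n^2+|B_1|^2/n\big). \tag{S9}
$$
If $C_2$ is large enough, (S7) and (S8) give
$$
Eb'\le C\sum_{k=2}^{K-1}m_ke^{-cr^2m_{k-1}}\le C\sum_{j=0}^{K-3}\frac1{\log^{(j)}n}\le C .
$$
The last sum is bounded because its denominators are at least one and successive denominators have ratio at least two. The other terms in the parentheses of (S9) have bounded mean. Hence $E\Lambda\le Cm_1$, which proves the theorem.

The corollary follows from Theorems 3.1 and 4.1, since $\log^{(j)}n$ stays bounded exactly when $\log^*n-j$ is bounded above. ∎

## S6 Proof of Theorem 4.3

The function $\mathrm{KL}_{\nu,q}$ is nonnegative and has Hessian $I_\theta(\nu)$. Its values and its Lipschitz constant on $\Theta$ are at most $C\nu(\mathcal Y)$.

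By (A3), $\Theta$ is not concordant, so $\alpha_q\le\beta_q\le C\nu(\mathcal Y)$. This gives $\kappa_K>0$ and $\mathcal E_4\le\mathcal E_3\le2\mathcal E_4$.

Now take a finitely supported $\nu$ with nonsingular information. By strong convexity, the sublevel sets at level $u$ have diameter $O(\sqrt u)$, uniformly in $q$. By (S8), they are concordant for small $u$. Hence $\mathcal E_4(\nu)>0$ and $\kappa_4<\infty$.

For the rest of the proof put $t=\log^{(K-2)}n$, which tends to infinity.

### Lower bound

**Step 1: a uniform cost on non-concordant sets.** Let $T^r$ be the open $r$-neighborhood of $T$ in $\Theta$. We claim that for each $r>0$ there is a $c_r>0$ such that
$$
\int_{T^r}\gamma_\theta^-(y)\pi(\theta)\,d\theta\ge c_r \tag{S10}
$$
for every $y\in\mathcal Y$ and every compact convex $T\subseteq\Theta$ that is not concordant.

Otherwise there are pairs $(y_j,T_j)$ along which the integral tends to zero. Pass to a subsequence with $y_j\to y$ and $T_j\to T$ in Hausdorff distance. Concordance is an open property, so $T$ is not concordant. But $T^{r/2}\subseteq T_j^r$ eventually, so $\gamma_\theta(y)\ge0$ on $T^{r/2}$. This contradicts (A4)(ii).

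**Step 2: change of measure.** Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/4$. Suppose that a plan on a typical pool has $w=E\Lambda\le(1-\varepsilon)\kappa_Kt$. We derive a contradiction for large $n$, uniformly in the pool and the plan.

Let $\nu$ be the counting measure of the first batch, and let $s$ be its size. Since $\omega(\nu)\le w$, we have $s\le Ct$ and $\mathcal E_K(\nu)\le(1-\varepsilon)t$. Choose $q$ within $1$ of the infimum defining $\mathcal E_K(\nu)$.

Let $q(z)$ and $p_\theta(z)$ be the probabilities of a first-batch label vector $z$ under $q$ and under $\theta$. Under $q$, the quantity $\log\{q(z)/p_\theta(z)\}-\mathrm{KL}_{\nu,q}(\theta)$ is affine in $\theta$. Its coefficients have mean zero and variance $O(s)$. By Chebyshev's inequality, there is a set $\mathcal Z$ with $q(\mathcal Z)\ge1/2$ such that
$$
p_\theta(z)\ge q(z)\exp\{-\mathrm{KL}_{\nu,q}(\theta)-C\sqrt s\}\qquad(z\in\mathcal Z,\ \theta\in\Theta). \tag{S11}
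$$

Fix $r$, independent of $n$, so small that $\mathrm{KL}_{\nu,q}$ changes by at most $\delta t/2$ over distance $r$. The set $T=\{\theta\in\Theta:\mathrm{KL}_{\nu,q}\le\beta_q\}$ is compact and convex. It is not concordant, since otherwise a slightly larger sublevel set would be.

Let $B_2(z)$ be the second batch. Then
$$
w\ge\sum_z\sum_{i\in B_2(z)}\int_{T^r}p_\theta(z)\gamma_\theta^-(Y_i)\pi(\theta)\,d\theta .
$$
By (S10) and (S11), for large $n$,
$$
\sum_{z\in\mathcal Z}q(z)|B_2(z)|\le we^{\beta_q+\delta t}. \tag{S12}
$$

**Step 3: the case $K\ge4$.** Here $\beta_q\le(1-\varepsilon)t+1$. By (S12), some $z$ has $|B_2(z)|\le e^{(1-\varepsilon/2)t}$.

Freeze the first labels at $z$. What remains is a $(K-1)$-round plan with first batch $B_2(z)$. Under $\pi$, its mean value of $\Lambda$ is at most $we^{b_0s}\le e^{Ct}\le n^{1/4}$. Lemma S7 gives
$$
e^t=\log^{(K-3)}n\le C_*\{e^{(1-\varepsilon/2)t}+Ct\},
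$$
which is false for large $n$.

**Step 4: the case $K=3$.** Here $t=\log n$ and $\alpha_q+\beta_q\le(1-\varepsilon)t+1$.

Fix finitely many closed balls in the interior of $\Theta$, such that the $r$-neighborhood of each point of $\Theta$ contains one of them. Put a weight on each ball. Every such weight is at most $C\pi$ and, by (A4)(i), satisfies (S2).

Let $\pi'$ be the weight on a ball within distance $r$ of a minimizer of $\mathrm{KL}_{\nu,q}$. Put $w'(z)=\int E_\theta(\Lambda\mid z)\pi'(\theta)\,d\theta$. By (S11), for large $n$,
$$
\sum_{z\in\mathcal Z}q(z)w'(z)\le we^{\alpha_q+\delta t}.
$$
Together with (S12), this shows that a single $z\in\mathcal Z$ satisfies both
$$
|B_2(z)|\le4we^{\beta_q+\delta t}\qquad\text{and}\qquad w'(z)\le4we^{\alpha_q+\delta t}.
$$
For large $n$, the number $m=e^{\beta_q+2\delta t}$ exceeds $|B_2(z)|$ and lies in $[n^\delta,n^{1-\delta}]$. Applying (S6) to the plan frozen at $z$ gives $w'(z)\ge cn/m$. Hence
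$$
cn\le4we^{\alpha_q+\beta_q+3\delta t}\le Cn^{1-\delta}\log n,
$$
which is again false for large $n$.

Every plan on a typical pool therefore has $E\Lambda>(1-\varepsilon)\kappa_Kt$. Averaging and letting $\varepsilon\downarrow0$ proves the lower bound.

### Upper bound

Fix $\varepsilon>0$. Both $\omega$ and $\mathcal E_K$ are homogeneous in $\nu$. We can therefore choose $\nu$, with masses $\nu_j$ at points $y_j$, such that
$$
\mathcal E_K(\nu)=1+5\varepsilon,\qquad\omega(\nu)\le(\kappa_K+\varepsilon)(1+5\varepsilon).
$$

Round 1 draws $\lceil t\nu_j\rceil$ points from a small ball centered at each $y_j$. Take the balls small enough that two conditions hold. First, the mean cost $E\sum_{i\in B_1}\gamma_\theta^-(Y_i)$ is at most $\{\omega(\nu)+\varepsilon\}t+O(1)$. Second, each label vector has probability at most $e^{\varepsilon t/2+O(1)}$ times its probability with all points placed at the centers.

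Partition the set of class-frequency arrays into finitely many cells, on each of which $\mathrm{KL}_{\nu,q}(\theta)$ varies by at most $\varepsilon/4$ for every $\theta$. Index each cell by one of its members $q$.

A sample of $m$ independent labels from $\tau$ has polynomially many possible frequency vectors, and each vector $q'$ has probability at most $e^{-m\mathrm{KL}(q'\|\tau)}$ (Cover and Thomas, 2006, Chapter 11). Hence, for large $n$,
$$
\Pr{}_\theta(\text{cell }q)\le\exp[-t\{\mathrm{KL}_{\nu,q}(\theta)-\varepsilon\}]. \tag{S13}
$$

The set $\{\theta\in\Theta:\mathrm{KL}_{\nu,q}\le\beta_q-\varepsilon\}$ is concordant. After decreasing $\eta$, we can choose a ball $A_q$ of positive probability on which $\gamma_\theta\ge\eta$ for all $\theta$ in this set.

If the pilot falls in cell $q$, round 2 draws $m_q$ points from $A_q$. By (S13), the expected number of unsafe points in this round is at most
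$$
\sum_qm_qe^{-t(\beta_q-2\varepsilon)}. \tag{S14}
$$

For $K\ge4$, take $m_q=\lceil C_2e^t\rceil$, which is the size $m_2$ of Section S5, and continue as in that section. Since $\beta_q\ge1+5\varepsilon$, the sum (S14) tends to zero.

For $K=3$, take $m_q=\lfloor\min(\varepsilon_0n,\,n^{1-\alpha_q+2\varepsilon})\rfloor$ and complete at $\tilde\theta_2$, chosen arbitrarily if $m_q=0$. Since $\alpha_q+\beta_q\ge1+5\varepsilon$, the sum (S14) again tends to zero. By (S7) and (S13),
$$
nE|\tilde\theta_2-\theta|^2\le C\sum_q\min(1,n^{\varepsilon-\alpha_q})\frac n{m_q+1}=O(1).
$$

In both cases (S9) gives $E\Lambda\le\{\omega(\nu)+\varepsilon\}t+O(1)$. Let $\varepsilon\downarrow0$. ∎

## S7 Proof of Proposition 5.1

Condition (A1) is immediate in both examples. For a binary logistic model with regressor vector $x$, the matrix $H_\theta$ is a positive multiple of $\int xx^\top f\,dS$ over the linear Bayes boundary (Setoudehtazangi and McLachlan, 2026a).

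(i) Use the regressors $(1,y-y_\theta)$. In this basis only the first diagonal entry of $H_\theta$ is nonzero. The stated design has mass $\rho$, and its information is diagonal by symmetry. Its classification value is therefore proportional to $\sigma'\{\theta_1(y-y_\theta)\}$. The design thresholds this function, so it is the oracle, and (A2) holds at $y_\theta\pm\delta$.

Condition (A3) follows from $y_+-y_->2\delta$. Condition (A4)(i) holds because $y_\theta$ is nowhere locally constant.

For (A4)(ii), let $y_\theta$ have range $[u_-,u_+]$ on $T$. The hypothesis says that its range on a neighborhood of $T$ has length at most $2\delta$. Hence $[u_-,u_+]\ne[y_-,y_+]$; say $u_+<y_+$.

Join a point of $T$ with $y_\theta=u_+$ to a point of $\Theta$ with $y_\theta=y_+$. Along this segment $y_\theta$ is linear-fractional and nonconstant, hence strictly increasing. The range on the neighborhood is thus strictly longer than $u_+-u_-$, so $u_+-u_-<2\delta$. The midpoint of $[u_-,u_+]$ shows that $T$ is concordant.

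(ii) Here $H_\theta$ is a positive multiple of $\Pi_\theta$. Choose $s_\theta>0$ so that the design $\mathbf 1\{\sigma'(\theta^\top y)|\Pi_\theta y|^2>s_\theta\}$ has mass $\rho$. This design is invariant under orthogonal maps that fix $\theta$, so its information is a positive combination of $\Pi_\theta$ and $\mathbb I-\Pi_\theta$. Its classification value is therefore proportional to $\sigma'(\theta^\top y)|\Pi_\theta y|^2$, and it is the oracle.

On the threshold set, the derivative in the direction $\Pi_\theta y$ is positive. By connectedness, this set meets $\{f>0\}$. Thus (A2) holds.

For $|\theta|\le1$, the factor $\sigma'(\theta^\top y)$ is bounded below on $\mathcal Y$. The law of $|\Pi_\theta Y|$ does not depend on $\theta$. Hence $s_\theta\ge c$, with $c$ independent of $\delta$.

Given $y\in\mathcal Y$, choose a unit vector $u$ with $u_1\ge0$ such that $y$ is a multiple of $u$. Put $\theta=(1-\delta)u+\delta(1,0,\dots,0)^\top\in\Theta$. Then $|\Pi_\theta y|\le|y|\delta/(1-\delta)$. For small $\delta$, uniformly in $y$, this gives $\gamma_\theta(y)<0$, which proves (A3). ∎

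## References

Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Conference on Learning Theory*, PMLR 65:39–75.

arXiv:2612.11341 (2026). Optimal subsampling beyond first order: Pooling with a self-sizing pilot.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633.

Chaudhuri, K., Kakade, S., Netrapalli, P., and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation. arXiv:1506.02348.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Fedorov, V. V. (1989). Optimal design with bounded density: Optimization algorithms of the exchange type. *Journal of Statistical Planning and Inference*, 22:1–13.

Hardwick, J. and Stout, Q. F. (2002). Optimal few-stage designs. *Journal of Statistical Planning and Inference*, 104:121–145.

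Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Annals of Mathematical Statistics*, 41:783–801.

Kolossov, G., Montanari, A., and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

Pronzato, L. and Wang, H. (2020). Sequential online subsampling for thinning experimental designs. arXiv:2004.00792.

Setoudehtazangi, F. and McLachlan, G. J. (2026a). Informative label missingness in multiclass classification: Information geometry and excess risk. arXiv:2608.30561.

Setoudehtazangi, F. and McLachlan, G. J. (2026b). Classification-risk-optimal label acquisition. arXiv:2609.06873.

Setoudehtazangi, F. and McLachlan, G. J. (2026c). Risk-optimal active learning with informative abstention. arXiv:2611.24986.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: Linear models. *Annals of Statistics*, 17:1087–1102.

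Wynn, H. P. (1982). Optimum submeasures with applications to finite population sampling. In *Statistical Decision Theory and Related Topics III*, volume 2, pages 485–495. Academic Press.

Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.
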